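\documentclass[11pt]{article}

\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\sign}{\mathrm{sign}}

\title{Necessary and sufficient conditions for the oracle property of the sparse group Lasso in marked point process intensity estimation}
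\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\paragraph{Short title.} Exact conditions for the sparse group Lasso

\begin{abstract}
We study the Poisson likelihood with a sparse group Lasso penalty for the log-linear intensity of a multitype point process. The dependence between points is restricted only through the pair correlation function. With $p$ covariates and $\mu$ expected points, Artis, Choiruddin, Coeurjolly and Letu\'e obtained the rate $\sqrt{p/\mu}$ and the removal of all inactive covariates when $p^4=o(\mu)$. We replace this condition by $i_1^2=o(\mu)$, where $i_1$ is the number of active covariates, and the rate by $\sqrt{i_1/\mu}$, under explicit conditions on the two penalties. For deterministic bounded regularization parameters, our conditions are necessary and sufficient. If $i_1^2/\mu$ does not tend to zero, no estimator is consistent over the class, even when the active covariates are known. We also derive a linear expansion of the estimator and propose a data-driven tuning. For bounded linear predictors, this tuning recovers the active set when the active groups have norms much larger than $\sqrt{p/\mu}$ and the active coefficients are much larger than $\sqrt{q/\mu}$, where $q$ is the total size of the active groups. Neither threshold can be improved by any method.
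\end{abstract}

\noindent{\bf keywords:} composite likelihood; Cox processes; lower bounds; multitype point patterns; regularization techniques; variable selection.

\section{Introduction}

The intensity of a point pattern is often modelled as a log-linear function of spatial covariates, while the interaction between points is left unspecified. The Poisson likelihood suits this situation, since its score is unbiased whatever the interaction. When the covariates come in groups, it is natural to combine it with the sparse group Lasso penalty of \citet{simon2013}. This was done by \citet{artis2025} in a study of the locations of French bank branches. Their convergence theorem constrains the dependence only through the pair correlation function. In return, it allows $o(\mu^{1/4})$ covariates for $\mu$ expected points, its rate does not benefit from sparsity, and the group penalty plays no part in its selection condition.

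This leads to three questions. How many covariates can be handled under a second-order assumption alone? Which regularization parameters give the oracle property? What is gained by knowing the groups? We answer each of them with matching positive and negative results.

\section{Literature review and research questions}

Regularized Poisson likelihoods with a fixed number $p$ of covariates are studied by \citet{choiruddin2018}. For strongly mixing processes on a growing window $W$, \citet{choiruddin2017} allow $p^3=o(|W|)$. \citet{choiruddin2023} introduce the second-order framework used here. For the adaptive Lasso with $i_1$ active covariates, they prove sparsity, the rate $\sqrt{p/\mu}$ and, given a central limit theorem for the score, asymptotic normality. They assume $\max(p^4,i_1^2p^3)=o(\mu)$. Random regularization parameters are covered by \citet{coeurjolly2023}, and multitype processes with grouped covariates by \citet[Theorem~1]{artis2025}, both under $p^4=o(\mu)$. These last three papers require the Lasso parameter of each inactive covariate to be much larger than $p/\sqrt\mu$. In another direction, \citet{cheng2023} obtain bounds that are logarithmic in $p$ for discretized Cox processes, under further assumptions. Our lower bounds show that such bounds cannot follow from second-order assumptions alone.

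Outside spatial statistics, \citet{poignard2020} gives sufficient conditions for the oracle property of the adaptive sparse group Lasso with dependent data. In linear regression with light-tailed noise, \citet{cai2022} study optimal rates and \citet{liu2025} identify a pair of signal conditions for exact recovery, one for groups and one for coefficients. Our Theorem~\ref{thm:signal} has the same two-level form, but with thresholds that are polynomial in the dimensions.

Our {\bf first objective} is to turn the theorem of \citet{artis2025} into an equivalence. Our {\bf second objective} is to find the weakest signal for which the active covariates can be identified from the data.

\section{Methodologies}

The analysis has two parts.
\begin{itemize}
\item[(a)] \textit{Sufficient conditions.} We maximize the criterion over the active coordinates and check that the result is the global maximum. This is the primal-dual witness method of \citet{wainwright2009}. The restricted maximum is localized by a self-concordance argument, as in \citet{bach2010} and \citet{ostrovskii2021}. For independent observations, sample sizes quadratic in the dimension go back at least to \citet{portnoy1988}. To control the nonlinear part of the score with two moments only, we use a self-bounding inequality (Lemma~\ref{lem:rem}). Our data-driven weights are a two-level version of capped-$\ell_1$ weights \citep{zhang2010,fan2014}.

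\item[(b)] \textit{Necessary conditions.} We construct Cox processes whose pair correlation is close to one, but which hide a coefficient or imitate an inactive covariate. Cell constructions exposing the limits of second-order methods go back to \citet{baddeley1984}. Two of our designs adapt the idea behind the irrepresentable condition of \citet{zhao2006}.
\end{itemize}

Section~\ref{sec:bck} sets out the assumptions on the point process and Section~\ref{sec:par} describes the estimator. Section~\ref{sec:res} states and discusses the results, which are proved in Appendices~\ref{app:prop}--\ref{app:nec}.

\section{Spatial point processes and second-order considerations}\label{sec:bck}

\subsection{Background and notation}

Let $\bY$ be a point process on $W\times\mathcal M$, where $W$ is a bounded Euclidean domain and $\mathcal M=\{1,\dots,M\}$ is the set of types. Integrals in $\dd y$ are with respect to the product of Lebesgue and counting measures. We assume that $\bY$ has an intensity $\rho$ with $0<\mu=\int\rho(y)\dd y<\infty$, and a pair correlation function, which we write as $1+h(y,y')$; see \citet{moller2003}. The number of observed points is $N$. All objects depend on an index $n\to\infty$, which is omitted.

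Let $\pi(\dd y)=\mu^{-1}\rho(y)\dd y$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\pi)$, $\|\cdot\|_\infty$ for the supremum norm of a function, and $\|\cdot\|$ for the Euclidean norm. For bounded $f$, let
\[
S(f)=\mu^{-1}\sum_{y\in\bY}f(y)-\int f\,\dd\pi .
\]
By the Campbell formulas, $S(f)$ is centered and
\begin{equation}\label{eq:campbell}
\mu^2\,\E\{S(f)^2\}=\int f(y)^2\rho(y)\dd y+\iint f(y)f(y')h(y,y')\rho(y)\rho(y')\dd y\dd y'.
\end{equation}
If $\Xi\ge0$ is a bounded random field with mean one, the Cox process driven by $\rho\,\Xi$ has intensity $\rho$, and $h$ is the covariance function of $\Xi$.

\subsection{Two second-order conditions}

We consider an averaged condition and a stronger uniform one:
\begin{align}
\iint|h(y,y')|\rho(y)\rho(y')\dd y\dd y'&=O(\mu),\tag{A}\label{A}\\
\sup_y\int|h(y,y')|\rho(y')\dd y'&=O(1).\tag{U}\label{U}
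\end{align}
Condition~\eqref{U} holds, for instance, when $M$ and $\rho$ are bounded and $|h|$ is dominated by a fixed integrable function of the spatial lag. From~\eqref{eq:campbell} and $2|f(y)f(y')|\le f(y)^2+f(y')^2$, there is a constant $\sigma$ such that
\begin{equation}\label{eq:var}
\E\{S(f)^2\}\le\frac{\sigma^2\|f\|_\infty^2}{\mu}\ \text{ under \eqref{A}},
\qquad
\E\{S(f)^2\}\le\frac{\sigma^2\|f\|_2^2}{\mu}\ \text{ under \eqref{U}}.
\end{equation}
In particular, $N/\mu\to1$ in probability.

Condition~\eqref{A} is that of \citet{choiruddin2023}. It is printed without the absolute value in \citet{artis2025}. We read their assumption as~\eqref{A}, because the signed integral controls only the variance of $N$. To see this, take $\rho$ constant, a single covariate $z$ equal to $1$ and $-1$ on the two halves of $W$, and $\Xi=1\pm z/2$ with a fair sign. The signed integral vanishes, yet $|S(z)|\to1/2$ in probability and the Poisson likelihood estimator is inconsistent.

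\section{Parametric intensity estimation}\label{sec:par}

For $y=(x,i)$, let $\bz(y)=\{z_l(y)\}_{l\le p}$ contain the covariates of type $i$ at location $x$ in its $i$th block, and zeros elsewhere. Given a baseline $d$, the model is
\[
\rho(y;\bbeta)=d(x)\exp\{\bbeta^\top\bz(y)\},\qquad\rho=\rho(\cdot\,;\bbeta^\star).
\]
Up to a constant, the Poisson log-likelihood is $\ell(\bbeta)=\sum_{y\in\bY}\bbeta^\top\bz(y)-\int\rho(y;\bbeta)\dd y$. Its gradient is denoted by $\ell^{(1)}$, and we let $\bH=\int\bz\bz^\top\dd\pi$. The indices are partitioned into groups $\mathcal G_1,\dots,\mathcal G_G$ with sizes $\gamma_g$, and $\bbeta^g$ is the subvector indexed by $\mathcal G_g$. The estimator $\hat\bbeta$ of \citet{artis2025} maximizes
\[
Q(\bbeta)=\mu^{-1}\ell(\bbeta)-\pen(\bbeta),\qquad
\pen(\bbeta)=\sum_{g=1}^G\lambda^g\|\bbeta^g\|+\sum_{l=1}^p\lambda_l|\beta_l|,
\]
where the parameters $\lambda^g,\lambda_l\ge0$ may be random. Computing $\hat\bbeta$ requires only the products $\mu\lambda^g$ and $\mu\lambda_l$.

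Let $I_1=\{l:\beta_l^\star\ne0\}$, with cardinality $i_1\ge1$ and complement $I_0$. Let $\Gamma_1$ be the set of groups meeting $I_1$, $\Gamma_0$ the set of the other groups, and $q=\sum_{g\in\Gamma_1}\gamma_g$. We denote by $\R^J$ the vectors of $\R^p$ vanishing outside $J$, and by $\be_l$ the canonical basis vectors. For $\bv\in\R^{I_0}$, put
\[
\pen_0(\bv)=\sum_{g\in\Gamma_0}\lambda^g\|\bv^g\|+\sum_{l\in I_0}\lambda_l|v_l|.
\]
The penalties enter our results through three quantities:
\begin{gather*}
a=\Big(\sum_{l\in I_1}\lambda_l^2\Big)^{1/2}+\Big\{\sum_{g\in\Gamma_1}(\lambda^g)^2\Big\}^{1/2},\qquad
\tau_l=\pen_0(\be_l)\quad(l\in I_0),\\
t=\min\Big\{\pen_0(\bv):\bv\in\R^{I_0},\ \sum_l|v_l|=1\Big\}.
\end{gather*}
The number $a$ measures the shrinkage of the active coefficients. For $l\in\mathcal G_g$, $\tau_l$ equals $\lambda_l+\lambda^g$ if the group is inactive and $\lambda_l$ otherwise. It is the largest score that the penalty can absorb on coordinate $l$ alone, while $t$ is the largest score it can absorb on all inactive coordinates at once. Note that $\tau_l\ge t\ge\min_{k\in I_0}\lambda_k$. Conditions involving $\tau_l$ or $t$ are void when $I_0$ is empty, and $1/0=\infty$.

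\begin{proposition}\label{prop:kkt}
Suppose that $Q$ has a unique maximizer $\bar\bbeta$ on $\R^{I_1}$, and let $\bU=\mu^{-1}\ell^{(1)}(\bar\bbeta)$.\\
(i) If all $\tau_l$ are positive and $U_l=V_l+V_l'$ for $l\in I_0$, with
\begin{equation}\label{eq:dual}
\Big(\sum_{l\in I_0}V_l^2/\tau_l^2\Big)^{1/2}+\max_{l\in I_0}|V'_l|/t<1,
\end{equation}
then $\bar\bbeta$ is the unique maximizer of $Q$ on $\R^p$.\\
(ii) If $\bar\bbeta$ maximizes $Q$ on $\R^p$ and $\bar\bbeta^g\neq0$ for all $g\in\Gamma_1$, then $|\bv^\top\bU|\le\pen_0(\bv)$ for all $\bv\in\R^{I_0}$.
\end{proposition}

We examine two data-driven tunings. The first is the one implemented by \citet{artis2025}. With $\hat\bbeta_{\mathrm{no}}$ the maximizer of $\ell$ and $\alpha\in(0,1]$ fixed, it is
\begin{equation}\label{eq:adaptive}
\lambda^g=(1-\alpha)\lambda/\|\hat\bbeta_{\mathrm{no}}^g\|,\qquad
\lambda_l=\alpha\lambda/|(\hat\bbeta_{\mathrm{no}})_l|,
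\end{equation}
where a parameter with a zero denominator is set to $1$.

The second tuning screens the groups first and the coefficients afterwards. Fix a deterministic sequence $\xi\to\infty$, and let $\tilde\bbeta(J)$ maximize $\ell$ over the convex set $\{\bbeta\in\R^J:\|\bbeta^\top\bz\|_\infty\le\sqrt\xi\}$. Let $\hat\Gamma$ be the set of groups on which $\tilde\bbeta(\{1,\dots,p\})$ has norm larger than $\xi\sqrt{p/N}$. Let $\hat J$ be the union of these groups and $\hat q=\#\hat J$. We take
\begin{equation}\label{eq:two}
\mu\lambda^g=\xi\sqrt{pN}\;\one(g\notin\hat\Gamma),\qquad
\mu\lambda_l=\xi\sqrt{\hat qN}\;\one\Big\{|\tilde\beta_l(\hat J)|\le\xi\sqrt{\hat q/N}\Big\}.
\end{equation}

\section{Results and discussion}\label{sec:res}

Write $\epsilon=\sqrt{i_1/\mu}$. We use the following conditions.
\begin{enumerate}[($\mathcal C$.1)]
\item $\mu\to\infty$.\label{C1}
\item Condition~\eqref{A} holds, and there are constants $B,\kappa>0$ such that $\max_l\|z_l\|_\infty\le B$ and $\bphi^\top\bH\bphi\ge\kappa\|\bphi\|^2$ for all $\bphi\in\R^p$.\label{C2}
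\item $i_1^2/\mu\to0$.\label{C3}
\item $\sqrt{i_1}\,a=o_\P(1)$ and $a/t=o_\P(1)$.\label{C4}
\item There are deterministic $c_l>0$ with $\sum_{l\in I_0}c_l=O(1)$ and $\max_{l\in I_0}(\mu c_l\tau_l^2)^{-1}=o_\P(1)$.\label{C5}
\item Either \eqref{U} holds or $\epsilon/t=o_\P(1)$.\label{C6}
\end{enumerate}
Conditions~\ref{C1}--\ref{C2} are among those of \citet{artis2025}. Condition~\ref{C3} involves only the active covariates. For deterministic parameters, \ref{C5} is equivalent to $\sum_{l\in I_0}\tau_l^{-2}=o(\mu)$, as one sees by taking $c_l$ proportional to $\tau_l^{-2}$.

\begin{theorem}\label{thm:suff}
Under \ref{C1}--\ref{C6}, the following statements hold.\\
(i) With probability tending to one, $Q$ has a unique maximizer $\hat\bbeta$, and $\hat\bbeta_{I_0}=0$.\\
(ii) $\|\hat\bbeta-\bbeta^\star\|=O_\P(\sqrt{i_1/\mu}+a)$.\\
(iii) For any deterministic $\bphi\in\R^{I_1}$ with $\bphi^\top\bH\bphi\le1$,
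\[
\bphi^\top\bH(\hat\bbeta-\bbeta^\star)=\mu^{-1}\bphi^\top\ell^{(1)}(\bbeta^\star)+O_\P(a+i_1^{3/2}/\mu).
\]
Under~\eqref{U}, the remainder is $O_\P(a+i_1/\mu)$.
\end{theorem}

Taking $c_l=1/p$, we see that \ref{C3}--\ref{C6} hold as soon as
\begin{equation}\label{eq:simple}
p^2=o(\mu),\qquad a=O_\P(\sqrt{p/\mu}),\qquad\frac{\sqrt{p/\mu}}{\min_{l\in I_0}\lambda_l}=o_\P(1).
\end{equation}
The assumptions of \citet{artis2025} give $p^4=o(\mu)$, $a=o_\P(\sqrt{p/\mu})$, and the last condition with $p/\sqrt\mu$ in the numerator. Their theorem is therefore a special case of Theorem~\ref{thm:suff}. Moreover, when~\eqref{U} holds and $\sqrt\mu\,a=o_\P(1)$, the remainder in (iii) is $o_\P(\mu^{-1/2})$. A central limit theorem for the score then transfers to $\hat\bbeta$ under the dimension condition $i_1^2=o(\mu)$. Without~\eqref{U}, $i_1^3=o(\mu)$ suffices for this.

We say that the \emph{oracle property} holds if conclusion (i) holds and $\|\hat\bbeta-\bbeta^\star\|=O_\P(\sqrt{i_1/\mu})$. By a \emph{model} we mean a choice of $W$, $M$, $d$, $\bz$, $\bbeta^\star$ and of the law of $\bY$. Our main result says exactly when the oracle property is guaranteed.

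\begin{theorem}\label{thm:iff}
Fix deterministic sequences of values of $\mu\to\infty$, $p$, the groups, $I_1$ and the regularization parameters, with $\max_{l\in I_0}\tau_l=O(1)$. Consider sequences of models with these values of $\mu$, $p$ and $I_1$.\\
(i) The oracle property holds for every such sequence satisfying \ref{C2} and \eqref{U} if and only if
\begin{equation}\label{eq:iff}
i_1^2=o(\mu),\qquad a=O(\sqrt{i_1/\mu}),\qquad\sum_{l\in I_0}\tau_l^{-2}=o(\mu),\qquad a=o(t).
\end{equation}
(ii) It holds for every such sequence satisfying \ref{C2} if and only if \eqref{eq:iff} holds and $\sqrt{i_1/\mu}=o(t)$.
\end{theorem}

As an illustration, suppose that $a=0$. Give the inactive groups a common group parameter $\lambda'$ and no Lasso penalty, and give the remaining inactive coordinates a common Lasso parameter $\lambda''$. Then~\eqref{eq:iff} reduces to $i_1^2=o(\mu)$, $\lambda'\gg\sqrt{(p-q)/\mu}$ and $\lambda''\gg\sqrt{(q-i_1)/\mu}$. The group penalty alone thus removes the inactive groups, a case excluded by any lower bound on $\min_{l\in I_0}\lambda_l$.

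The first condition in~\eqref{eq:iff} is needed by every method.

\begin{proposition}\label{prop:dim}
Fix sequences $\mu\to\infty$, $p$ and $I_1$.\\
(i) Suppose that $i_1^2/\mu\not\to0$. Let $\check\bbeta$ be any estimator, possibly using $\mu$, $I_1$ and $h$, and let $D$ be any positive sequence. There is a sequence of models satisfying \ref{C2} and \eqref{U} for which $\limsup\P(\|\check\bbeta-\bbeta^\star\|\ge D)\ge1/2$.\\
(ii) Suppose that $p^2/\mu\not\to0$. There is a sequence of models satisfying \ref{C2} and \eqref{U} for which, for infinitely many $n$, $\ell$ almost surely has no maximizer.
\end{proposition}

Like their counterparts in earlier work, \ref{C4}--\ref{C6} involve the unknown set $I_1$. The last two results verify them for data-driven parameters.

\begin{corollary}\label{cor}
Assume \ref{C1}--\ref{C2}, $p^2=o(\mu)$ and $\liminf\min_{l\in I_1}|\beta_l^\star|>0$. The tuning~\eqref{eq:adaptive} has the oracle property whenever $p/(\mu\lambda)=o_\P(1)$ and $\sqrt\mu\,\lambda=O_\P(1)$, for example when $\mu\lambda=\sqrt N$.
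\end{corollary}

By Proposition~\ref{prop:dim}(ii), the condition $p^2=o(\mu)$ cannot be relaxed here, since the weights~\eqref{eq:adaptive} may otherwise be undefined. The tuning~\eqref{eq:two} goes beyond this range.

\begin{theorem}\label{thm:signal}
(i) Assume \ref{C1}--\ref{C2}, $\|\bbeta^{\star\top}\bz\|_\infty=O(1)$ and
\begin{equation}\label{eq:signal}
\min_{g\in\Gamma_1}\|\bbeta^{\star,g}\|\ge2\xi\sqrt{p/\mu},\qquad
\min_{l\in I_1}|\beta^\star_l|\ge2\xi\sqrt{q/\mu}.
\end{equation}
Then the tuning~\eqref{eq:two} has the oracle property. With probability tending to one, $\hat\bbeta$ has support $I_1$ and equals the maximizer of $\ell$ on $\R^{I_1}$.

\noindent(ii) Let $\mu\to\infty$, and let the $G$ groups have a common size $\gamma\ge3$. Let $1\le k\le G$ and $0<\theta\le\vartheta\le k^{-1/2}$, all possibly depending on $n$. Let $\mathcal F$ be the class of sequences of models satisfying \ref{C2} and
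\[
\|\bbeta^{\star\top}\bz\|_\infty=O(1),\qquad\#\Gamma_1\le k,\qquad
\min_{g\in\Gamma_1}\|\bbeta^{\star,g}\|\ge\vartheta,\qquad\min_{l\in I_1}|\beta_l^\star|\ge\theta .
\]
There is an estimator $\hat I$ with $\P(\hat I=I_1)\to1$ along every sequence in $\mathcal F$ if and only if
\begin{equation}\label{eq:thresh}
\mu\vartheta^2/p\to\infty\qquad\text{and}\qquad\mu\theta^2/(k\gamma)\to\infty.
\end{equation}
The same is true if \eqref{U} is added to the definition of $\mathcal F$.
\end{theorem}

Part (i) needs no separate dimension condition. In part (ii), the bound $\vartheta\le k^{-1/2}$ is forced, up to a constant, if $k$ active groups are to give a bounded linear predictor. This part also measures the value of the groups. If only a lower bound on the coefficients is available ($\vartheta=\theta$), recovery requires $\theta\gg\sqrt{p/\mu}$. If instead $k\gamma$ is bounded and the active groups have norms of order one, every $\theta\gg\mu^{-1/2}$ is sufficient, for any $p=o(\mu)$.

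\section{Conclusion}

Under a second-order assumption, the oracle property of the sparse group Lasso is governed by $i_1^2/\mu$ and by the quantities $a$, $\sum_l\tau_l^{-2}$ and $t$. Knowing the groups lowers the detection level of an individual coefficient from $\sqrt{p/\mu}$ to $\sqrt{q/\mu}$, provided that the groups themselves are detectable.

Our necessity statements concern a whole class of processes, so a given process may need less. The equivalence in Theorem~\ref{thm:iff} is proved for deterministic parameters with bounded $\tau_l$, whereas Theorem~\ref{thm:suff} and Proposition~\ref{prop:dim} have no such restriction. The choice of $\lambda$ or $\xi$ by an information criterion is not covered.

\appendix

\section{Proof of Proposition~\ref{prop:kkt}}\label{app:prop}

\begin{proof}
(i) For $\bv\in\R^{I_0}$, the vector $(\tau_lv_l)_l$ is the sum of the vectors $\lambda_lv_l\be_l$, $l\in I_0$, and $\lambda^g\bv^g$, $g\in\Gamma_0$. The triangle inequality and the definition of $t$ give
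\begin{equation}\label{eq:pen0}
\pen_0(\bv)\ge\Big(\sum_{l\in I_0}\tau_l^2v_l^2\Big)^{1/2},\qquad\pen_0(\bv)\ge t\sum_{l\in I_0}|v_l|.
\end{equation}
By~\eqref{eq:dual} and the Cauchy--Schwarz inequality, $\bv^\top\bU<\pen_0(\bv)$ for $\bv\ne0$. Let $\bbeta\in\R^{I_1}$. The optimality of $\bar\bbeta$ gives $(\bbeta-\bar\bbeta)^\top\bU\le\pen(\bbeta)-\pen(\bar\bbeta)$. Also, $\pen(\bbeta+\bv)\ge\pen(\bbeta)+\pen_0(\bv)$. Since $\ell$ is concave,
\[
Q(\bbeta+\bv)\le Q(\bar\bbeta)+\bv^\top\bU-\pen_0(\bv),
\]
which is smaller than $Q(\bar\bbeta)$ unless $\bv=0$.

(ii) For $g\in\Gamma_1$, the vector $\bar\bbeta^g$ is nonzero and orthogonal to $\bv^g$. The one-sided derivatives of $Q$ at $\bar\bbeta$ in the directions $\pm\bv$ therefore equal $\pm\bv^\top\bU-\pen_0(\bv)$. Both must be nonpositive.
\end{proof}

\section{Asymptotic results: sufficient conditions}\label{app:suff}

Let $\bS=\{S(z_l)\}_{l\le p}$ and $\psi(x)=e^x-1-x$. To a vector $\bbeta$ we associate $\bdelta=\bbeta-\bbeta^\star$ and the function $u=\bdelta^\top\bz$, with matching superscripts and accents. Then
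\begin{equation}\label{eq:ident}
\frac{\ell(\bbeta)-\ell(\bbeta^\star)}\mu=\bdelta^\top\bS-\int\psi(u)\dd\pi,\qquad
\frac1\mu\frac{\partial\ell}{\partial\beta_l}(\bbeta)=S(z_l)-\langle z_l,e^u-1\rangle .
\end{equation}
For all real $x$, $\psi(x)\ge x^2/(2+|x|)$. This is clear for $x\ge0$, and for $x<0$ it is equivalent to $\tanh(|x|/2)\le|x|/2$. For $|x|\le1$, we also have $\psi(x)\le x^2$ and $|e^x-1|\le2|x|$. Finally, by~\eqref{eq:var}, for any deterministic $J$,
\begin{equation}\label{eq:score}
\E\|\bS_J\|^2\le\sigma^2B^2\,\#J/\mu .
\end{equation}

\begin{lemma}\label{lem:loc}
Assume \ref{C2} and let $J\supseteq I_1$.\\
(i) Let $F$ be convex and $\Lambda$-Lipschitz on $\R^J$, and put $T=\|\bS_J\|+\Lambda$. If $3BT\sqrt{\#J}<\kappa$, then $\mu^{-1}\ell-F$ has a unique maximizer on $\R^J$. It satisfies $\|u\|_\infty\le1$, $\|u\|_2\le3T/\sqrt\kappa$ and $\|\bdelta\|\le3T/\kappa$.\\
(ii) If $\|\bbeta^{\star\top}\bz\|_\infty\le R$, then $\ell$ has a unique maximizer on $\{\bbeta\in\R^J:\|\bbeta^\top\bz\|_\infty\le R\}$. It satisfies $\|\bdelta\|\le(2+2R)\|\bS_J\|/\kappa$.
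\end{lemma}

\begin{proof}
We have $\|u\|_2^2\ge\kappa\|\bdelta\|^2$. Hence $\ell$ is strictly concave, which gives uniqueness.

(i) On the ball $\|\bdelta\|\le(B\sqrt{\#J})^{-1}$ of $\R^J$, we have $\|u\|_\infty\le1$. By~\eqref{eq:ident}, the increment of $\mu^{-1}\ell-F$ from $\bbeta^\star$ is at most $T\|\bdelta\|-\|u\|_2^2/3$ on this ball, and so is negative on its boundary. By concavity, the global maximum is attained inside the ball. The increment is nonnegative at the maximizer, so $\|u\|_2^2/3\le T\|\bdelta\|\le T\|u\|_2/\sqrt\kappa$.

(ii) The set is compact and contains $\bbeta^\star$, and $\|u\|_\infty\le2R$ on it. At the maximizer, \eqref{eq:ident} gives $\kappa\|\bdelta\|^2/(2+2R)\le\|\bS_J\|\,\|\bdelta\|$.
\end{proof}

Let $\bbeta^o$ maximize $\ell$ on $\R^{I_1}$, let $\bU^o=\mu^{-1}\ell^{(1)}(\bbeta^o)$, and let $\mathcal V$ be the span of $z_l$, $l\in I_1$. The equations $U_l^o=0$, $l\in I_1$, read
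\begin{equation}\label{eq:oracle}
\langle f,u^o\rangle=S(f)-\langle f,\psi(u^o)\rangle,\qquad f\in\mathcal V.
\end{equation}
Let $\Omega_K=\{\|\bS_{I_1}\|\le K\epsilon\}$. By~\eqref{eq:score}, $\P(\Omega_K)\ge1-\sigma^2B^2/K^2$.

\begin{lemma}\label{lem:rem}
Assume \ref{C1}--\ref{C3} and \eqref{U}, and fix $K>0$. There is a constant $C$ such that, for large $n$ and every bounded deterministic $f$,
\[
\E\big\{\langle f,\psi(u^o)\rangle^2\one_{\Omega_K}\big\}\le C\|f\|_2^2\,i_1^2/\mu^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:loc}(i), for large $n$, $\bbeta^o$ exists on $\Omega_K$, with $\|u^o\|_\infty\le1$ and $\|u^o\|_2\le r:=3K\epsilon/\sqrt\kappa$. Put $\Theta^2=\sup_y\E\{u^o(y)^2\one_{\Omega_K}\}\le1$. On $\Omega_K$, we have $|\langle f,\psi(u^o)\rangle|\le\|fu^o\|_2\|u^o\|_2$. Fubini's theorem then gives
\begin{equation}\label{eq:self}
\E\big\{\langle f,\psi(u^o)\rangle^2\one_{\Omega_K}\big\}\le r^2\Theta^2\|f\|_2^2 .
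\end{equation}
We now use~\eqref{eq:self} to bound $\Theta$ itself. Let $\bH_1$ be the $I_1\times I_1$ block of $\bH$, and let $k_y=\bz_{I_1}(y)^\top\bH_1^{-1}\bz_{I_1}\in\mathcal V$. Then $\langle k_y,u^o\rangle=u^o(y)$ and $\|k_y\|_2^2\le L:=B^2i_1/\kappa$. Apply~\eqref{eq:oracle} to $k_y$. Minkowski's inequality, \eqref{eq:var} and \eqref{eq:self} yield
\[
\Theta\le\sigma\sqrt{L/\mu}+r\sqrt L\,\Theta .
\]
Since $r\sqrt L=O(i_1/\sqrt\mu)\to0$, we get $\Theta\le2\sigma\sqrt{L/\mu}$ for large $n$. Substituting this in~\eqref{eq:self} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
By the Cauchy--Schwarz inequality, $\pen$ is $a$-Lipschitz on $\R^{I_1}$. By \eqref{eq:score}, \ref{C3} and \ref{C4}, Lemma~\ref{lem:loc}(i) applies to $J=I_1$, with $F=0$ and with $F=\pen$, on an event whose probability tends to one. We work on this event. Both $\bbeta^o$ and $\bar\bbeta$ exist, and
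\begin{equation}\label{eq:rates}
\|\bdelta^o\|+\|u^o\|_2=O_\P(\epsilon),\qquad\|\bar\bdelta\|+\|\bar u\|_2=O_\P(\epsilon+a).
\end{equation}
Let $\Delta=e^{u^o}-e^{\bar u}$, so that $U_l=U_l^o+\langle z_l,\Delta\rangle$ for all $l$. The vector $\bU_{I_1}$ is a subgradient of $\pen$ on $\R^{I_1}$, so its norm is at most $a$. As $u^o$ and $\bar u$ take values in $[-1,1]$,
\[
e^{-1}\|u^o-\bar u\|_2^2\le\langle u^o-\bar u,\Delta\rangle=(\bbeta^o-\bar\bbeta)^\top\bU\le a\|u^o-\bar u\|_2/\sqrt\kappa .
\]
Therefore
\begin{equation}\label{eq:pert}
\|u^o-\bar u\|_2\le ea/\sqrt\kappa,\qquad\|\Delta\|_2\le e^2a/\sqrt\kappa .
\end{equation}

(i)--(ii) In view of~\eqref{eq:rates}, it suffices to verify~\eqref{eq:dual} with probability tending to one. By \ref{C5}, its first term is $o_\P(1)$ as soon as $\mu\sum_{l\in I_0}c_lV_l^2=O_\P(1)$.

Suppose first that $\epsilon/t=o_\P(1)$, and take $V_l=S(z_l)$. Then $\mu\sum_lc_l\E(V_l^2)=O(1)$ by~\eqref{eq:var}. Moreover, by~\eqref{eq:ident}, $\max_l|V_l'|\le2B\|\bar u\|_2=O_\P(\epsilon+a)=o_\P(t)$.

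Suppose next that \eqref{U} holds, and take $V_l=U_l^o$. By~\eqref{eq:pert}, $\max_l|V_l'|\le B\|\Delta\|_2=o_\P(t)$. Let $f_l$ be $z_l$ minus its orthogonal projection on $\mathcal V$. Then $\|f_l\|_2\le B$ and $\langle f_l,u^o\rangle=0$, so \eqref{eq:ident} and \eqref{eq:oracle} give
\[
U_l^o=S(f_l)-\langle f_l,\psi(u^o)\rangle .
\]
By \eqref{eq:var}, Lemma~\ref{lem:rem} and \ref{C3}, $\max_l\E\{(U_l^o)^2\one_{\Omega_K}\}=O(1/\mu)$ for each $K$. Since $K$ is arbitrary, $\mu\sum_lc_l(U_l^o)^2=O_\P(1)$. Hence
\begin{equation}\label{eq:Uo}
\sum_{l\in I_0}(U_l^o)^2/\tau_l^2=o_\P(1).
\end{equation}
For later use, note that \eqref{eq:pert} and \eqref{eq:Uo} do not rely on the condition $a/t=o_\P(1)$.

(iii) Let $f=\bphi^\top\bz\in\mathcal V$, so that $\|f\|_2\le1$. When $\hat\bbeta=\bar\bbeta$, \eqref{eq:oracle} gives
\[
\bphi^\top\bH(\hat\bbeta-\bbeta^\star)=S(f)-\langle f,\psi(u^o)\rangle+\langle f,\bar u-u^o\rangle .
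\]
The last term is $O_\P(a)$ by~\eqref{eq:pert}. The middle term is bounded in absolute value by $\|u^o\|_\infty\|u^o\|_2=O_\P(\sqrt{i_1}\,\epsilon^2)$. Under~\eqref{U}, it is $O_\P(i_1/\mu)$ by Lemma~\ref{lem:rem}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Lemma~\ref{lem:loc}(i) with $J=\{1,\dots,p\}$ and $F=0$, $\hat\bbeta_{\mathrm{no}}$ exists with probability tending to one, and $r=\|\hat\bbeta_{\mathrm{no}}-\bbeta^\star\|=O_\P(\sqrt{p/\mu})$. Since $\#\Gamma_1\le i_1$, it follows that $a=O_\P(\lambda\sqrt{i_1})=O_\P(\epsilon)$. Also, $\min_{l\in I_0}\lambda_l\ge\min(1,\alpha\lambda/r)$. Thus \eqref{eq:simple} holds and Theorem~\ref{thm:suff} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signal}(i)]
By Lemma~\ref{lem:loc}(ii) with $R=\sqrt\xi$ and by~\eqref{eq:score}, for any deterministic $J\supseteq I_1$,
\[
\|\tilde\bbeta(J)-\bbeta^\star\|=O_\P(\sqrt{\xi\,\#J/\mu})=o_\P(\xi\sqrt{\#J/\mu}).
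\]
Take first $J=\{1,\dots,p\}$. As $N/\mu\to1$ in probability, \eqref{eq:signal} shows that $\P(\hat\Gamma=\Gamma_1)\to1$. Take next $J=J_1$, the union of the active groups. It follows that, with probability tending to one, $a=0$, $\lambda_l=\xi\sqrt{qN}/\mu$ on $I_0$ and $\lambda^g=\xi\sqrt{pN}/\mu$ on $\Gamma_0$. Hence \ref{C4} holds, and so does \ref{C6} because $i_1\le q$. Condition~\ref{C5} holds with $c_l=1/q$ for $l\in J_1$ and $c_l=1/p$ otherwise. Finally, \ref{C3} follows from
\[
4\xi^2i_1^2/\mu\le4\xi^2i_1q/\mu\le\|\bbeta^\star\|^2\le\|\bbeta^{\star\top}\bz\|_\infty^2/\kappa=O(1).
\]
Theorem~\ref{thm:suff} gives the oracle property. When $a=0$ and $\hat\bbeta_{I_0}=0$, we have $\hat\bbeta=\bbeta^o$. With probability tending to one no active coordinate vanishes, since $\epsilon=o(\xi\sqrt{q/\mu})$.
\end{proof}

\section{Asymptotic results: necessary conditions}\label{app:nec}

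All the models below have $M=1$, and $W$ is a cube with uniform probability measure $\nu$. By cutting $W$ into boxes, we can realize on $(W,\nu)$ any finite family of independent variables with finitely many values. In this sense, let $r_0,r_1,\dots,r_p$ be independent uniform signs. Let $j(x)$ be independent of them and uniform on $\{1,\dots,m\}$, where $m$ is a power of two. We call the level sets of $j$ \emph{cells}. All these are deterministic functions on $W$.

Let $(\varepsilon_{jl})$ be a Hadamard matrix of order $m$, that is, a matrix with entries $\pm1$ and orthogonal rows and columns. The functions $w_l(x)=r_0(x)\varepsilon_{j(x),l}$, $l\le m$, are orthonormal in $L^2(\nu)$. They integrate to zero on each cell, and
\begin{equation}\label{eq:had}
\sum_{l=1}^mw_l(x)w_l(x')=m\,r_0(x)r_0(x')\,\one\{j(x)=j(x')\}.
\end{equation}
Expanding the fourth power and then using H\"older's inequality gives, for any vector $\bb$,
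\begin{equation}\label{eq:khin}
\int\Big(\sum_lb_lr_l\Big)^4\dd\nu\le3\|\bb\|^4,\qquad\int\Big|\sum_lb_lr_l\Big|\dd\nu\ge\|\bb\|/\sqrt3 .
\end{equation}
Indices are relabelled as convenient, and any covariate not otherwise specified is $z_l=r_l$. Given a reference vector $\bbeta^0$ and a number $Z>0$, the baseline is
\[
d=\mu(Z|W|)^{-1}\exp(-\bbeta^{0\top}\bz).
\]
Taking $W$ large ensures $d\le1$. If $\bbeta^\star=\bbeta^0$ and $Z=1$, then $\pi=\nu$. The process is always the Cox process driven by $\rho\,\Xi$, for a field $\Xi$ specified in each case. When a model is constructed along a subsequence, any Poisson models in the relevant class can be used for the other indices.

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
(i) Pass to a subsequence on which $\mu/i_1^2$ is bounded, and take $i_1/2<m\le i_1$. Assume $\{1,\dots,m\}\subseteq I_1$, and let $z_l=w_l$ for $l\le m$. Put $R=D\sqrt m$, $Z=\cosh R$ and $\beta_l^0=2R\,\one(l\in I_1)$. For $\eta\in\{-1,1\}^m$, define
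\[
\bbeta^\eta=\bbeta^0+\frac Rm\sum_{l=1}^m\Big(\sum_{j=1}^m\eta_j\varepsilon_{jl}\Big)\be_l .
\]
This vector has support $I_1$, and $(\bbeta^\eta-\bbeta^0)^\top\bz(x)=R\,\eta_{j(x)}r_0(x)$. For $\bbeta^\star=\bbeta^\eta$, the intensity is therefore
\[
\rho(x)=\mu|W|^{-1}\{1+\tanh(R)\,\eta_{j(x)}r_0(x)\}.
\]
Every cell has mass $\mu/m$. Since $w_lw_{l'}$ depends only on the cell, $\bH$ is the identity.

Draw $j_0$ uniformly in $\{1,\dots,m\}$ and let $\Xi(x)=\frac m{m-1}\one\{j(x)\ne j_0\}$. Then $h=(m-1)^{-1}$ within a cell and $h=-(m-1)^{-2}$ between cells. The integral in~\eqref{U} equals $2\mu/\{m(m-1)\}$, which is bounded.

The $2^m$ models share the same $W$, $d$, $\bz$, $\mu$, $I_1$ and $h$. Draw $\eta$ uniformly. Given $j_0$ and $(\eta_j)_{j\ne j_0}$, the data are independent of $\eta_{j_0}$. Changing this sign moves $\bbeta^\eta$ by $2R/\sqrt m=2D$. Hence $\|\check\bbeta-\bbeta^\eta\|\ge D$ with probability at least $1/2$ on average over $\eta$, and so for at least one $\eta$.

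(ii) Pass to a subsequence on which $\mu/p^2$ is bounded. Take $p/2<m\le p$, $z_l(x)=\varepsilon_{j(x),l}$ for $l\le m$, $\beta^\star_l=\beta_l^0=\one(l\in I_1)$, $Z=1$ and the same $\Xi$. Again $\bH$ is the identity and \eqref{U} holds. The cell $j_0$ contains no point, and its indicator equals $\bphi^\top\bz$ for some $\bphi$. Thus $\ell(\bbeta-\bphi)>\ell(\bbeta)$ for every $\bbeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Sufficiency follows from Theorem~\ref{thm:suff}. For necessity, assume that the oracle property holds for every sequence satisfying \ref{C2} and \eqref{U}. Proposition~\ref{prop:dim}(i) with $D=n\epsilon$ shows that $i_1^2=o(\mu)$.

From now on, $\beta^\star_l=\beta^0_l=\one(l\in I_1)$ and $Z=1$, so that $\pi=\nu$. In each model below, the block $\bH_1$ has bounded operator norm. The oracle property then gives
\begin{equation}\label{eq:small}
\|\hat u\|_2=O_\P(\epsilon),\qquad\|\hat u\|_\infty=o_\P(1),\qquad\|\psi(\hat u)\|_2=o_\P(\epsilon).
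\end{equation}
With probability tending to one, $\hat\bbeta=\bar\bbeta$ and all its active coordinates are positive. We work on this event. The first-order conditions and Proposition~\ref{prop:kkt}(ii) give
\begin{equation}\label{eq:kkt}
\bU_{I_1}=\bb(\hat\bbeta),\qquad|\bv^\top\bU|\le\pen_0(\bv)\quad(\bv\in\R^{I_0}),
\end{equation}
where $b_l(\bbeta)=\lambda_l+\lambda^g\beta_l/\|\bbeta^g\|$ for $l\in I_1\cap\mathcal G_g$. For $\bbeta=\hat\bbeta$ and $\bbeta=\bbeta^\star$, both terms of $b_l$ are nonnegative, and so $a/2\le\|\bb(\bbeta)\|\le a$.

\medskip\noindent\textit{Step 1: $a=O(\epsilon)$.} Take $\Xi=1$ and $z_l=r_l$ for all $l$. By \eqref{eq:ident}, \eqref{eq:kkt} and Bessel's inequality,
\[
a/2\le\|\bS_{I_1}\|+\|e^{\hat u}-1\|_2=O_\P(\epsilon).
\]
The claim follows because $a$ is deterministic.

\medskip\noindent\textit{Step 2: $\sum_{l\in I_0}\tau_l^{-2}=o(\mu)$.} Suppose not, and put $\bar\tau_l=\max(\tau_l,\mu^{-1/2})$. Along a subsequence, there are a constant $c>0$ and sets $J\subseteq I_0$ with
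\[
\#J\le\mu,\qquad\Sigma:=\sum_{l\in J}\bar\tau_l^{-2}\ge c\mu .
\]
Indeed, we may take $J=I_0$ if $\#I_0\le\mu$. Otherwise any $\lfloor\mu\rfloor$ indices will do, because the $\tau_l$ are bounded. Write $J=\{1,\dots,\#J\}$ and take $\#J\le m<2\#J$. Let $z_l=Kw_l$ for $l\in J$, with $K=\max(1,2\sqrt{6/c})$. For $l\le m$, define
\[
\omega_l=\frac{\bar\tau_l^{-2}}\Sigma\ \ (l\in J),\qquad\omega_l=0\ \ (l\notin J),\qquad
\omega'_l=\frac{\omega_l+1/m}2,\qquad A_l=(4\mu\omega_l')^{-1/2}.
\]
Since $m\le2\mu$, we have $(4\mu)^{-1}\le A_l^2\le1$. Draw an index $L$ with law $\omega'$ and an independent fair sign $\eta$, and let $\Xi=1+\eta A_Lw_L$. Then $h(x,x')=(4\mu)^{-1}\sum_{l\le m}w_l(x)w_l(x')$. By~\eqref{eq:had}, the integral in~\eqref{U} equals $1/4$.

The set $J'=\{l\in J:\omega_l\ge1/(2m)\}$ has $\omega$-mass at least $1/2$, so $\P(L\in J')\ge1/4$. For $l\in J'$, we have $\omega_l'\le3\omega_l/2$. Hence $A_l^2\ge c\bar\tau_l^2/6$ and $KA_l/2\ge\tau_l$. Given $L=l$ and $\eta$, the variable $\eta S(w_l)$ has mean $A_l$ and variance $1/\mu\le4A_l^2$. By Cantelli's inequality, it exceeds $A_l/2$ with probability at least $1/17$. Thus
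\[
\P\{|S(z_l)|>\tau_l\text{ for some }l\in J\}\ge1/68 .
\]
Now $\hat u$ is a function of $(r_k)_{k\in I_1}$, so $\langle z_l,e^{\hat u}-1\rangle=0$ and $U_l=S(z_l)$ for $l\in J$. This contradicts~\eqref{eq:kkt} with $\bv=\be_l$.

\medskip
For the last two steps we may assume $I_0\neq\emptyset$. Fix $\bv\in\R^{I_0}$ with $v_l\ge0$, $\sum_lv_l=1$ and $\pen_0(\bv)=t$. The inactive covariates will have the form
\begin{equation}\label{eq:design}
z_l=K(s+r_0)+r_l,\qquad l\in I_0,
\end{equation}
where $K$ is a constant, $|s|\le1$, and the signs $r_0$, $(r_l)_{l\in I_0}$ are independent of $(s,\bz_{I_1})$. For $\bphi\in\R^p$, put $f=\sum_{l\in I_1}\phi_lz_l$ and $c=K\sum_{l\in I_0}\phi_l$. Then
\[
\bphi^\top\bH\bphi=\|f+cs\|_2^2+c^2+\|\bphi_{I_0}\|^2\ge\|f\|_2^2/2+\|\bphi_{I_0}\|^2 .
\]
So the eigenvalue bound in \ref{C2} holds for $\bH$ as soon as it holds for $\bH_1$.

\medskip\noindent\textit{Step 3: $a=o(t)$.} Suppose that $t\le C_0a$ along a subsequence. By Step 2 and~\eqref{eq:pen0}, $t>0$ for large $n$, and so $a>0$. Take $\Xi=1$ and $z_l=r_l$ for $l\in I_1$. Let $f^\star=\sum_{l\in I_1}b_l(\bbeta^\star)r_l$, and use~\eqref{eq:design} with $s=\sign(f^\star)$ and $K=4C_0$.

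The conditions already proved allow us to use \eqref{eq:pert} and \eqref{eq:Uo}. Since $\|u^o\|_\infty$ and $\|\hat u\|_\infty$ are $o_\P(1)$, \eqref{eq:pert} gives $\|\Delta-(u^o-\hat u)\|_2=o_\P(a)$. Thus $\Delta$ is within $o_\P(a)$ of its projection on $\mathcal V$, which is $\sum_{l\in I_1}b_l(\hat\bbeta)r_l$ by~\eqref{eq:kkt}. As $\|\bbeta^{\star,g}\|\ge1$ on $\Gamma_1$, we also have $\|\bb(\hat\bbeta)-\bb(\bbeta^\star)\|\le2a\|\hat\bdelta\|=o_\P(a)$. Hence $\|\Delta-f^\star\|_2=o_\P(a)$.

By \eqref{eq:pen0} and \eqref{eq:Uo}, $\bv^\top\bU^o=o_\P(t)=o_\P(a)$. Using \eqref{eq:kkt} and \eqref{eq:khin}, we obtain
\[
C_0a\ge t\ge\bv^\top\bU=\bv^\top\bU^o+K\langle s,\Delta\rangle\ge\frac{Ka}{2\sqrt3}+o_\P(a).
\]
This is impossible because $K/(2\sqrt3)>C_0$. Part (i) is proved.

\medskip\noindent\textit{Step 4: $\epsilon=o(t)$ in part (ii).} Assume now that the oracle property holds for every sequence satisfying \ref{C2}. If the claim fails, then by Step 1 there is a subsequence on which $\max(a,t)\le C_0\epsilon$. Let $C_1=3C_0+16$. Choose a set $A\subset W$, independent of all the signs, with $\nu(A)=\zeta:=C_1/\sqrt\mu$. Take
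\[
z_l=\one_A+r_l\one_{A^c}\quad(l\in I_1),\qquad s=\one_{A^c}\,\sign\Big(\sum_{l\in I_1}r_l\Big),\qquad\Xi=1+\eta\one_A,
\]
where $\eta$ is a fair sign, and use~\eqref{eq:design} with $K=1$. The integral in~\eqref{A} equals $C_1^2\mu$. The eigenvalues of $\bH_1$ lie in $\{1-\zeta,\,1-\zeta+\zeta i_1\}$ and tend to one. So \ref{C2} holds.

Put $f_1=i_1^{-1/2}\sum_{l\in I_1}z_l$, $f_0=\bv^\top\bz$ and $X=i_1^{-1/2}\sum_{l\in I_1}\hat\delta_l=O_\P(\epsilon)$. For large $n$, $\|f_1\|_2^2\le2$ and $\|f_0\|_2^2\le3$. By the symmetry of the active signs,
\[
\langle f_1,\hat u\rangle=(1-\zeta+\zeta i_1)X,\qquad\langle f_0,\hat u\rangle=\chi X,\qquad
\chi=\frac{1-\zeta}{\sqrt{i_1}}\int\Big|\sum_{l\in I_1}r_l\Big|\dd\nu ,
\]
and $\chi\ge1/2$ for large $n$ by~\eqref{eq:khin}. Equations \eqref{eq:ident}, \eqref{eq:small} and \eqref{eq:kkt} therefore give
\begin{equation}\label{eq:X}
|S(f_1)-X|\le a+o_\P(\epsilon),\qquad|X|/2\le t+|S(f_0)|+o_\P(\epsilon).
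\end{equation}
Given $\eta$, $S(f_1)$ has mean $\eta\zeta\sqrt{i_1}=\eta C_1\epsilon$ and variance at most $4/\mu$, while $S(f_0)$ has mean zero and variance at most $6/\mu$. So $T=|S(f_1)-\eta C_1\epsilon|+2|S(f_0)|$ has expectation at most $7/\sqrt\mu\le7\epsilon$, and $\P(T\le14\epsilon)\ge1/2$. On this event, \eqref{eq:X} yields
\[
C_1\epsilon\le T+a+2t+o_\P(\epsilon)\le(3C_0+14)\epsilon+o_\P(\epsilon),
\]
which contradicts the choice of $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signal}(ii)]
If \eqref{eq:thresh} holds, apply part (i) with $2\xi=\min\{\vartheta\sqrt{\mu/p},\,\theta\sqrt{\mu/(k\gamma)}\}$, noting that $q\le k\gamma$.

For the converse, we make the signal and the random field exchangeable. Let $m\ge2$, $z_l=w_l$ for $l\le m$, and let $\bbeta^0$ vanish on $\{1,\dots,m\}$. Let $v\in(0,1]$ and $Z=\cosh v$. For $l\le m$ and $\eta=\pm1$, consider the model
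\[
\bbeta^\star=\bbeta^0+\eta v\be_l,\qquad\Xi=1+\eta'\tanh(v)\,w_{l'},
\]
where $(l',\eta')$ is uniform on $\{1,\dots,m\}\times\{-1,1\}$. Here $\dd\pi=\{1+\eta\tanh(v)w_l\}\dd\nu$, so $\bH\succeq(1-\tanh1)\int\bz\bz^\top\dd\nu$. By~\eqref{eq:had}, the integral in~\eqref{U} is at most $v^2\mu/m$.

Now draw $(l,\eta)$ uniformly as well, independently of $(l',\eta')$. Given both pairs, the process is Poisson with intensity
\[
\mu|W|^{-1}\{1+\eta\tanh(v)w_l\}\{1+\eta'\tanh(v)w_{l'}\},
\]
which is symmetric in the two pairs. Let $I(l)$ be the support of $\bbeta^0+v\be_l$. For any estimator $\hat I$, the events $\{\hat I=I(l)\}$ and $\{\hat I=I(l')\}$ have the same probability, and they can both occur only if $l=l'$. Hence $\P\{\hat I=I(l)\}\le(1+1/m)/2\le3/4$, and the same bound holds for some fixed $(l,\eta)$. It remains to place these models in $\mathcal F$, with $v^2\mu/m$ bounded.

If $\mu\vartheta^2/p$ is bounded along a subsequence, take $\bbeta^0=0$, $v=\vartheta$ and $p/2<m\le p$. The covariates are orthonormal in $L^2(\nu)$, and all the requirements hold.

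If $\mu\theta^2/(k\gamma)$ is bounded along a subsequence, take $v=\theta$. Choose $k$ groups and a set $J$ containing one index from each. Choose the $m$ indices carrying the functions $w_l$ among the other $k(\gamma-1)$ indices of these groups, with $m>k(\gamma-1)/2\ge k\gamma/3$. Let $A=\{|\sum_{l\in J}r_l|\le4\sqrt k\}$. Put $z_l=r_l\one_A$ and $\beta_l^0=\vartheta$ for $l\in J$, and $\beta^0_l=0$ otherwise. Then $\|\bbeta^{\star\top}\bz\|_\infty\le4\sqrt k\,\vartheta+1\le5$, and the signal conditions of $\mathcal F$ hold. By Chebyshev's inequality, $\nu(A^c)\le1/16$. The Cauchy--Schwarz inequality and~\eqref{eq:khin} then give
\[
\int\Big(\sum_{l\in J}\phi_lz_l\Big)^2\dd\nu\ge(1-\sqrt3/4)\|\bphi_J\|^2 .
\]
In $L^2(\nu)$, the other covariates are orthonormal and orthogonal to those indexed by $J$. So \ref{C2} and \eqref{U} hold, which completes the proof.
\end{proof}

\end{document}
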